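# Escaping Severe Ill-posedness via Kernel Anchor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric instrumental variable (IV) regression is ill-posed: for a Gaussian first stage, its minimax rate over Sobolev balls is logarithmic. Kernel anchor regression (KAR) was designed for invalid instruments, yet it has been observed to beat kernel IV when the instrument is valid. We ask how large this advantage can be, and show that it can turn a logarithmic rate into a polynomial one. Let the treatment be any noisy function of an infinitely divisible sum, of which a share $r$ is the instrument and a share $s$ is the confounder. Then KAR with penalty $\gamma$ has squared bias at most $\kappa^2\gamma^{-\nu}$ for every causal function, where $\kappa$ is the confounding strength and $\nu=\min\{1,\log s/\log r\}$. Given an accurate projection stage, a data-driven $\gamma$ attains squared error $n^{-p}+(\kappa^2n^{-\nu})^{p/(p+\nu)}$, where $n^{-p}$ is the ordinary regression rate. We prove that this rate is minimax. No bound on the degree of ill-posedness is assumed.

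## 1 Introduction

Instruments allow causal functions to be learned under hidden confounding, at the price of inverting a conditional expectation operator [Newey and Powell, 2003; Darolles et al., 2011]. When the singular values of this operator decay exponentially, the minimax rate for finitely smooth functions is logarithmic [Chen and Reiss, 2011; Chen and Christensen, 2018]. The sharpest analyses of kernel IV (KIV) [Singh et al., 2019] accordingly depend on a link condition that limits this decay [Meunier et al., 2024; Baquet and Van Bever, 2026]. Other recent guarantees place the causal function in the range of a power of the operator [Bennett et al., 2023; Li et al., 2024; Tan and Syrgkanis, 2026]. For a Gaussian first stage, this forces the function to be analytic.

Anchor regression [Rothenhäusler et al., 2021] interpolates between least squares and IV through a penalty $\gamma$. Shi and Xu [2022] kernelized it and obtained rates for the anchor target at fixed $\gamma$. They also reported that $\gamma=2$ beats KIV on KIV's own benchmark, where the instrument is valid. In strongly identified linear models, shrinking IV towards least squares can improve constants [Hansen, 2017; Jakobsen and Peters, 2022]. *Can it improve the rate in nonparametric models, when the confounding does not vanish?*

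We show that it can, exponentially. In directions that the instrument barely sees, KIV shrinks the estimate to zero, whereas KAR uses the ordinary regression. For broad classes of treatment mechanisms, we prove that *whatever the instrument barely sees, the confounder barely sees either*. The ordinary regression is therefore nearly unbiased exactly where KAR relies on it. This gives a polynomial rate, which we show to be optimal. We attain it with a data-driven $\gamma$, whose construction Shi and Xu left for future work.

Several ingredients are known. Tikhonov regularization around an initial guess is classical [Engl et al., 1996], and the regression function has been used to start iterative IV solvers [Florens et al., 2018]. Saengkyongam et al. [2022] select the most predictive invariant function for the purpose of generalization. Our inequality uses the Hoeffding decomposition as Dembo et al. [2001] do for maximal correlation, and our selection rule is that of Lepski [1991]. Control functions also avoid ill-posedness, but require the first-stage error to be recoverable from the treatment and the instrument [Newey et al., 1999; Imbens and Newey, 2009]. Our first stage may be noisy and non-invertible.

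Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the main results, Section 5 applies them to the benchmark, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### Anchor regression with a valid instrument

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and identify a function $d$ with $d(X)$. Conditional expectations given the anchor $Z$ and the hidden confounder $C$ are denoted by $P_Z$ and $P_C$.

**Condition 1.** $Y=f_0(X)+h(C)+\varepsilon$, with square-integrable terms. Here $Z$ is independent of $C$, $\mathbb E[\varepsilon\mid X,Z,C]=0$, $\mathbb Eh(C)=0$ and $\|h(C)\|\le\kappa$.

For $\gamma\ge1$, the anchor loss and its associated norm are
$$\mathcal E^\gamma(f)=\|Y-f\|^2+(\gamma-1)\|P_Z(Y-f)\|^2,\qquad \|d\|_\gamma^2=\|d\|^2+(\gamma-1)\|P_Zd\|^2 .$$
This is the objective of Shi and Xu when the anchor features are dense in $L^2$. Let $f_\gamma$ minimize it over all square-integrable functions of $X$.

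**Proposition 1 (Bias).** Under Condition 1,
$$\|f_\gamma-f_0\|^2\le\|f_\gamma-f_0\|_\gamma^2=\beta(\gamma):=\sup_{d\ne0}\frac{(\mathbb E[h(C)d(X)])^2}{\|d\|_\gamma^2}.$$

Indeed, $\mathcal E^\gamma(f_0+d)-\mathcal E^\gamma(f_0)=\|d\|_\gamma^2-2\mathbb E[h(C)d(X)]$, and the claim follows by Riesz representation. The bias $\beta(\gamma)$ does not involve $f_0$.

### Kernel assumptions

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on the treatment space, with measurable feature map $\psi$ and $\|\psi(x)\|_{\mathcal H}\le1$. Put $\Sigma=\mathbb E[\psi(X)\otimes\psi(X)]$ and $\mu(z)=\mathbb E[\psi(X)\mid Z=z]$.

**Condition 2.** For some $b>1$, $c\in[1,2]$ and $Q\ge1$:

- (i) the eigenvalues of $\Sigma$ satisfy $\lambda_i\le Qi^{-b}$;
- (ii) $f_0=\Sigma^{(c-1)/2}g_0$ with $\|g_0\|_{\mathcal H}\le Q$;
- (iii) $\mathbb E[\varepsilon^4\mid X,Z]\le Q$ and $\mathbb Eh(C)^4\le Q$.

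Parts (i) and (ii) are the usual assumptions for kernel ridge regression and do not involve the instrument. The corresponding regression rate is $n^{-p}$, where $p=bc/(bc+1)$ [Caponnetto and De Vito, 2007]. Constants in $\lesssim$ and $O(\cdot)$ depend only on $(b,c,Q)$.

## 3 Kernel Anchor Regression with a Growing Penalty

Like three-stage KAR, the estimator is fitted on three independent samples.

### 3.1 Projection stage

A sample of pairs $(x,z)$ gives an estimate $\hat\mu$ of $\mu$. Any method may be used, provided that
$$\sup_z\|\hat\mu(z)\|_{\mathcal H}\le2,\qquad \mathbb E_Z\|\hat\mu(Z)-\mu(Z)\|_{\mathcal H}^2\le\Delta^2 \tag{1}$$
for a known $\Delta\le1/2$. Under their first-stage conditions, Lemma 1 of Shi and Xu gives a $\Delta$ that is polynomially small in the size of this sample. We condition on $\hat\mu$ throughout.

### 3.2 Regression stage

Given $n$ pairs $(x_l,y_l)$ and $n$ further pairs $(z_j,y'_j)$, we minimize
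$$\frac1n\sum_l(y_l-f(x_l))^2+\frac{\gamma-1}n\sum_j\big(y'_j-\langle f,\hat\mu(z_j)\rangle_{\mathcal H}\big)^2+\xi\|f\|_{\mathcal H}^2 . \tag{2}$$
This is an empirical form of the regularized anchor loss, since $\|Y-P_Zf\|^2-\|P_Z(Y-f)\|^2$ does not depend on $f$. Set
$$v_\gamma=(\gamma/n)^p+\gamma\Delta^2,\qquad \xi=v_\gamma^{1/c},$$
and let $\hat f_\gamma$ be the minimizer of (2), truncated to $[-Q,Q]$.

### 3.3 Choice of the penalty

Let $\mathcal G$ consist of those $\gamma\in\{1,2,4,\dots\}$ for which $v_\gamma\le1$ and $(n/\gamma)^{1-p}\ge\log^3n$. Let $\|\cdot\|_n$ be the empirical norm on $n$ held-out draws of $X$. For a constant $K$, select
$$\hat\gamma=\min\big\{\gamma\in\mathcal G:\ \|\hat f_\gamma-\hat f_{\gamma'}\|_n^2\le Kv_{\gamma'}\ \text{ for all }\gamma'\in\mathcal G,\ \gamma'\ge\gamma\big\}.$$
The rule uses no information about the confounder or the strength of the instrument.

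## 4 Analysis of the Estimator

### 4.1 Consistency

**Theorem 1.** Assume Conditions 1–2 and (1). There is $K=K(b,c,Q)$ such that, for large $n$ and with probability $1-O(\log^{-2}n)$,
$$\|\hat f_{\hat\gamma}-f_0\|^2\lesssim\min_{\gamma\in\mathcal G}\Big\{\beta(\gamma)+\frac{\kappa^2}\gamma+\Big(\frac\gamma n\Big)^p+\gamma\Delta^2\Big\}.$$

The original KAR estimators obey a similar, cruder bound. They use an estimate $\hat m$ of $P_ZY$ and, on $n$ fresh triples, ridge-regress $y+(\sqrt\gamma-1)\hat m(z)$ on $\psi(x)+(\sqrt\gamma-1)\hat\mu(z)$. Call the result $\tilde f_\gamma$.

**Proposition 2.** Assume Conditions 1–2, (1) and $\|\hat m-P_ZY\|\le\Delta$. For $1\le\gamma\le n/\log^4n$ and ridge parameter $\xi=\sqrt{\gamma/n}+\gamma\Delta^2$, we have $\|\tilde f_\gamma-f_0\|^2=O_p(\beta(\gamma)+\xi)$.

### 4.2 Causal effect and the anchor target

To bound $\beta$, we compare what the instrument and the confounder reveal about the treatment.

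**Condition 3.** There are $\nu\in(0,1]$, $L\ge1$ and $\delta\ge0$ such that every square-integrable $d(X)$ satisfies
$$\|P_Cd\|\le L\|P_Zd\|^\nu\|d\|^{1-\nu}+\delta\|d\| .$$

The case $(\nu,L,\delta)=(1,1,0)$ is a fixed-input version of the "less noisy" order on channels [Makur and Polyanskiy, 2018]. We have $|\mathbb E[h(C)d(X)]|\le\kappa\|P_Cd\|$ and $\|d\|_\gamma^2\ge\max\{\|d\|^2,\gamma\|P_Zd\|^2\}$. Condition 3 therefore gives
$$\|f_\gamma-f_0\|\le\sqrt{\beta(\gamma)}\le\kappa\,(L\gamma^{-\nu/2}+\delta). \tag{3}$$
In particular, $f_0=\lim_{\gamma\to\infty}f_\gamma$ is identified whenever $\delta=0$.

The next theorem derives Condition 3 from the treatment mechanism. For $r,s\in(0,1)$, put $\nu(r,s)=\min\{1,\log s/\log r\}$.

**Theorem 2.** Let $g$ be any measurable map into the treatment space, and let $\eta$ be independent noise. Condition 3 holds in each of the following cases.

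- **(i) Divisible causes.** Let $(\pi_t)$ be a convolution semigroup on $\mathbb R^q$, and let $r,s>0$ with $r+s\le1$. Suppose $X=g(Z+C+N,\eta)$, where $Z\sim\pi_r$, $C\sim\pi_s$ and $N\sim\pi_{1-r-s}$ are independent. Then $(\nu,L,\delta)=(\nu(r,s),1,0)$.

- **(ii) Gaussian causes.** Suppose $X=g(W,\eta)$ and $W=B_1Z+B_2C+N$, with $Z,C,N$ independent Gaussian vectors. If $\operatorname{Cov}(B_1Z)\succeq r\operatorname{Cov}(W)$ and $\operatorname{Cov}(B_2C)\preceq s\operatorname{Cov}(W)$, then $(\nu,L,\delta)=(\nu(r,s),1,0)$.

- **(iii) Finitely many causes.** Suppose $X=g(W_1,\dots,W_m,\eta)$, where the $W_i$ are i.i.d. and $g$ is symmetric in them. Let $Z$ consist of $k$ of the $W_i$, and $C$ of $l\ge1$ others. If $l\le k$, then $(\nu,L,\delta)=(1,1,0)$. In general, any integer $1\le j_0<k$ gives
$$\nu=\nu\big((k-j_0)/m,\ l/m\big),\qquad L=1,\qquad\delta=(l/m)^{j_0/2}.$$

- **(iv) An arbitrary bounded confounder.** Suppose $Z\sim N(0,I_q)$ and $X=g(Z+V,\eta)$. Here $V$ is any centred function of $C$ with Euclidean norm at most $\tau\le1$, and $C$ is independent of $Z$. Then $\nu=1$, $L=16$, and $\delta$ is an absolute constant times $e^{-1/(140\tau^2)}$.

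None of these constants depends on $g$ or on the dimension $q$. Case (i) includes Gaussian, Poisson, gamma and stable causes, and gives a positive exponent however small the share of the instrument is. In case (ii), suitable $r$ and $s$ exist under the classical rank condition that $\operatorname{Cov}(B_1Z)$ be nonsingular.

Case (iii) gives identification without completeness. For example, if $X=W_1+W_2+\eta$ with i.i.d. binary $Z=W_1$ and $C=W_2$, one binary instrument identifies an arbitrary function of a continuous treatment.

In case (iv), the form of $\delta$ cannot be improved. Take $V=\pm\tau$ and $X=\sin(\pi(Z+V)/(2\tau))$. Then $P_ZX=0$, while $\|P_CX\|=e^{-\pi^2/(8\tau^2)}$.

### 4.3 The optimal rate

Fix $r,s>0$ with $r+s\le1$, and let $\nu=\nu(r,s)$. For $\kappa\in[0,1]$, define
$$R_n=n^{-p}+\big(\kappa^2n^{-\nu}\big)^{p/(p+\nu)} .$$

**Theorem 3.**

- (i) Assume Conditions 1–3 with this $\nu$, $L=1$ and $\delta=0$, and assume (1) with $\Delta^2\le1/n$. Then $\|\hat f_{\hat\gamma}-f_0\|^2\lesssim R_n$ with probability tending to one, uniformly over such models. For general $\Delta$, the bound is $R_n+\Delta^{2\nu/(1+\nu)}$.

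- (ii) There are a kernel and a constant $c_*=c_*(b,c,s)>0$ with the following property. For every $n$ and $\kappa\in[0,1]$, there is a design as in Theorem 2(i), with Gaussian causes, for which
$$\inf_{\hat f}\ \sup\ \mathbb P\big(\|\hat f-f_0\|^2\ge c_*R_n\big)\ge1/8 .$$
The infimum is over all estimators that know the design and observe $n$ triples $(X,Y,Z)$. The supremum is over outcome equations satisfying Conditions 1–2.

For confounding of constant strength, the minimax rate is thus
$$n^{-1/\left(1+\frac1{bc}+\max\left\{1,\frac{\log r}{\log s}\right\}\right)} .$$
The exponent improves with the share of the instrument until it equals the share of the confounder, and is constant afterwards. The same estimator attains the regression rate when $\kappa^2\le n^{-p}$. There is no cost in the rate for not knowing $r$, $s$ or $\kappa$.

**Remark 1.** The logarithmic lower bounds allow every error $U$ with $P_ZU=0$. An oscillating perturbation $d$ of $f_0$ can then be hidden by adding $P_Zd-d$ to $U$. A confounder that imitates this change must satisfy $\|d\|^2-\|P_Zd\|^2\le\kappa\|P_Cd\|$. Under Condition 3 with $\delta=0$, this forces $\|d\|$ to be polynomially small in $\|P_Zd\|$.

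## 5 The Synthetic Example

In the benchmark of Singh et al. [2019] and Shi and Xu [2022], $W$ and $V$ are independent standard normal variables with distribution function $F$, and
$$X=F\big((W+V)/\sqrt2\big),\qquad Z=F(W).$$
Taking $C=V$ puts this design in Theorem 2(i) with $r=s=1/2$, so $\nu=1$. The benchmark has $h(V)=V/2$. Since $F^{-1}(X)$ is an eigenfunction of $d\mapsto\mathbb E[P_Zd\mid X]$ with eigenvalue $1/2$, the bias is explicit:
$$f_\gamma(x)-f_0(x)=\frac{F^{-1}(x)}{\sqrt2\,(\gamma+1)}\qquad\text{for every }f_0 .$$

Call an estimator *two-stage* if it depends only on the law of $(X,Z)$, on $n$ pairs $(Z,Y)$, and on independent randomness. This includes KIV with any kernels and any deterministic tuning.

**Proposition 3.** In this design, let $\mathcal H$ be the Sobolev space of integer order $t\ge1$ on $[0,1]$. Consider all models satisfying Conditions 1–2 with $b=2t$, $c=1$ and $\kappa\le1$. For large $n$:

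- (i) Every two-stage estimator has squared error $\gtrsim(\log n)^{-t}$ with probability at least $1/3$ in some such model.
- (ii) With $O(n)$ observations in total, KAR has squared error $\lesssim n^{-1/4}$ with probability at least $0.9$ in every such model. If $\Delta^2\le1/n$, the bound is $n^{-2t/(4t+1)}$.

Part (i) is the usual lower bound for severely ill-posed problems [Chen and Reiss, 2011], which we verify for this design. To reach squared error $\epsilon$, KIV thus needs a sample size exponential in $\epsilon^{-1/t}$ in the worst case, whereas $O(\epsilon^{-4})$ observations suffice for KAR. This first stage happens to be invertible, so a control function would also apply. KAR does not use the invertibility.

## 6 Conclusion

With a valid instrument, a finite anchor penalty can change the order of the causal estimation error. For divisible or Gaussian causes and any link function, KAR converges polynomially, and a data-driven penalty attains the minimax rate over this class.

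The results have three limits. Condition 3 concerns a hidden variable and must be argued from the treatment mechanism. The tuning takes $(b,c,Q,\Delta)$ as known. Finally, the optimal rate counts labelled observations, assumes an accurate projection stage, and is a worst case over designs of any dimension. Sharp rates for an individual non-invertible design remain open.

## Appendix A: Proofs and derivations

### A.1 Proof of Theorem 1

The first lemma is the intrinsic-dimension Bernstein inequality [Tropp, 2015, Theorem 7.7.1; Minsker, 2017], applied at level $1/2$ to $(\Gamma+\lambda)^{-1/2}(\Gamma-\hat\Gamma)(\Gamma+\lambda)^{-1/2}$.

**Lemma A1.** Let $u_1,\dots,u_n\in\mathcal H$ be i.i.d. with $\|u_i\|_{\mathcal H}^2\le B$. Let $\Gamma$ and $\hat\Gamma$ be their population and empirical second moments. For $\lambda>0$, we have $\hat\Gamma\succeq(\Gamma-\lambda)/2$ except with probability at most $4(1+B/\lambda)e^{-n\lambda/(10B)}$.

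**Lemma A2.** Let $\zeta_i\in\mathcal H$ be independent and centred, and put $\Gamma=\sum_i\mathbb E[\zeta_i\otimes\zeta_i]$. Suppose that $\|\Gamma\|_{\rm op}\lesssim1$, $\operatorname{tr}\Gamma\lesssim D$ and $\sum_i\mathbb E\|\zeta_i\|_{\mathcal H}^4\lesssim D$. Then $\|\sum_i\zeta_i\|_{\mathcal H}^2\lesssim D$ except with probability $O(1/D)$.

*Proof.* The squared norm has mean $\operatorname{tr}\Gamma$. Its diagonal and off-diagonal parts are uncorrelated, so its variance is at most $\sum_i\mathbb E\|\zeta_i\|_{\mathcal H}^4+2\operatorname{tr}\Gamma^2\lesssim D$. Apply Chebyshev's inequality. ∎

**A fixed penalty.** Fix $\gamma\in\mathcal G$ and put $D=nv_\gamma/\gamma$. The definitions and Condition 2(i) give
$$D\ge(n/\gamma)^{1-p}\ge\log^3n,\qquad \xi\ge v_\gamma=\gamma D/n\ge\gamma\Delta^2,$$
$$\mathcal N:=\operatorname{tr}\big(\Sigma(\Sigma+\xi)^{-1}\big)\lesssim\xi^{-1/b}\le D .$$

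Let $A$ and $\tilde A$ be the second moments of $\mu(Z)$ and $\hat\mu(Z)$. Let $\hat\Sigma$ and $\hat A$ be the empirical second moments of $\psi(x_l)$ and $\hat\mu(z_j)$. Define
$$M=\Sigma+(\gamma-1)A+\xi,\qquad \hat M=\hat\Sigma+(\gamma-1)\hat A+\xi .$$
Apply Lemma A1 to $\hat\Sigma$ with $\lambda=\xi/2$, and to $\hat A$ with $\lambda=\xi/(2\gamma)$. Except with probability $1/n$, this gives $2\hat M\succeq\Sigma+(\gamma-1)\tilde A+\xi$. By (1), $A\preceq2\tilde A+2\Delta^2$. Hence, on this event,
$$\Sigma+\xi\preceq M\preceq6\hat M,\qquad \|\hat M^{-1}u\|\le6\|M^{-1/2}u\|_{\mathcal H}\quad(u\in\mathcal H). \tag{4}$$

Since $|f_0|\le Q$, truncation only reduces the error. Write $w_j=y_j'-\langle f_0,\mu(z_j)\rangle$ and $e_j=\langle f_0,\mu(z_j)-\hat\mu(z_j)\rangle$. Before truncation, the normal equation gives
$$\hat f_\gamma-f_0=\hat M^{-1}\Big[\frac1n\sum_l\psi(x_l)\big(h(C_l)+\varepsilon_l\big)+\frac{\gamma-1}n\sum_j\hat\mu(z_j)(w_j+e_j)-\xi f_0\Big].$$
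We bound the squared $L^2$ norms of the five contributions. Each bound fails with probability $O(1/D)$.

*Confounding.* Since $\langle d,Md\rangle\ge\|d\|_\gamma^2$, we have $\|M^{-1/2}\mathbb E[\psi(X)h(C)]\|_{\mathcal H}^2\le\beta(\gamma)$. In the same norm, the centred sample average has mean square at most $\kappa^2/(n\xi)\le\kappa^2/(\gamma D)$. By (4) and Markov's inequality, the contribution is $O(\beta(\gamma)+\kappa^2/\gamma)$.

*Outcome noise.* Put $\zeta_l=n^{-1/2}(\Sigma+\xi)^{-1/2}\psi(x_l)\varepsilon_l$. Then $\Gamma\preceq\sqrt Q\,\Sigma(\Sigma+\xi)^{-1}$ and $\sum_l\mathbb E\|\zeta_l\|_{\mathcal H}^4\le Q\mathcal N/(n\xi)$. By Lemma A2 and (4), the contribution is $O(D/n)=O(v_\gamma)$.

*Anchor noise.* Put $q_j=\sqrt{(\gamma-1)/n}\;\Sigma^{1/2}\hat M^{-1}\hat\mu(z_j)$. By (4),
$$\sum_jq_j\otimes q_j\preceq\Sigma^{1/2}\hat M^{-1}\Sigma^{1/2}\preceq6\,\Sigma(\Sigma+\xi)^{-1}. \tag{5}$$
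Thus $\|q_j\|_{\mathcal H}^2\le6$ and $\sum_j\|q_j\|_{\mathcal H}^2\le6\mathcal N$. Given all the $x_l$ and $z_j$, the $q_j$ are fixed. By Conditions 1–2, the $w_j$ are then independent and centred, with bounded fourth moments. Lemma A2 gives the contribution
$$\frac{\gamma-1}n\Big\|\sum_jq_jw_j\Big\|_{\mathcal H}^2\lesssim\frac{\gamma D}n=v_\gamma .$$

*Projection error.* By (5), the contribution is at most $(6\gamma/n)\sum_je_j^2$. We have $|e_j|\le3Q$ and $\sum_j\mathbb Ee_j^2\le Q^2n\Delta^2\le Q^2D$. Chebyshev's inequality bounds the contribution by $O(v_\gamma)$.

*Ridge bias.* By (4), the contribution is at most $36\xi^2\|(\Sigma+\xi)^{-1/2}\Sigma^{(c-1)/2}g_0\|_{\mathcal H}^2\le36Q^2\xi^c=36Q^2v_\gamma$.

Put $B_\gamma=\beta(\gamma)+\kappa^2/\gamma$. A union bound over the $O(\log n)$ grid points shows that, with the stated probability,
$$\|\hat f_\gamma-f_0\|^2\lesssim B_\gamma+v_\gamma\qquad\text{for all }\gamma\in\mathcal G. \tag{6}$$

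**The selected penalty.** Each $\hat f_\gamma-f_0$ is bounded by $2Q$. By Bernstein's inequality, its squared population and held-out norms agree up to a factor $2$ and an additive term $O(\log n/n)=O(v_1)$. This holds for all $\gamma\in\mathcal G$ with probability at least $1-1/n$, so we may use either norm.

Note that $B_\gamma$ is nonincreasing, $v_\gamma$ is increasing, and $v_{2\gamma}\le2v_\gamma$. Let $\gamma_*$ be the smallest grid point with $B_{\gamma_*}\le v_{\gamma_*}$. If $K$ is large enough, (6) shows that $\gamma_*$ passes the test, so $\hat\gamma\le\gamma_*$. Comparing $\hat f_{\hat\gamma}$ with $\hat f_{\gamma_*}$ gives squared error $O(v_{\gamma_*})$.

This is within a constant of the minimum. For $\gamma\ge\gamma_*$ we have $v_\gamma\ge v_{\gamma_*}$. For grid points $\gamma<\gamma_*$ we have $B_\gamma\ge B_{\gamma_*/2}>v_{\gamma_*}/2$.

If no $\gamma_*$ exists, compare with the largest grid point $\bar\gamma$. The squared error is then $O(B_{\bar\gamma})$, and $B_{\bar\gamma}=\min_{\mathcal G}B_\gamma$. ∎

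### A.2 Proof of Proposition 2

Put $u=\psi(X)+(\sqrt\gamma-1)\hat\mu(Z)$, so that $\|u\|_{\mathcal H}^2\le4\gamma$. With $\mu$ in place of $\hat\mu$, its second moment would be $M-\xi$. Since $\gamma\Delta^2\le\xi$, it follows that $M\preceq3(\mathbb E[u\otimes u]+\xi)$. Let $\hat M$ now denote the empirical second moment of $u$ plus $\xi$. Lemma A1 gives (4) with probability tending to one.

The transformed response is $\langle f_0,u\rangle+U+(\sqrt\gamma-1)e(Z)$. Here $U=h(C)+\varepsilon$, and $e=\hat m-\langle f_0,\hat\mu\rangle$ has norm $O(\Delta)$.

Because $P_ZU=0$, we have $\mathbb E[uU]=\mathbb E[\psi(X)h(C)]$. The term $U$ therefore contributes $O_p(\beta(\gamma)+\gamma/(n\xi))$ to the squared error. As in A.1, the term $e$ contributes $O_p(\gamma\Delta^2)$ and the ridge contributes $O(\xi)$. Finally, $\gamma/(n\xi)\le\xi$. ∎

### A.3 Proof of Theorem 2

In each case, let $\bar d$ be the function of the causes obtained by averaging $d(X)$ over $\eta$. Then $\|\bar d\|\le\|d\|$, $P_Z\bar d=P_Zd$ and $P_C\bar d=P_Cd$.

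**Case (iii).** Let $w_j$ be the total squared norm of the Hoeffding components of $\bar d$ of order $j\ge0$. By symmetry, components of the same order have the same norm. Hence
$$S(k):=\big\|\mathbb E[\bar d\mid W_1,\dots,W_k]\big\|^2=\sum_j\frac{\binom kj}{\binom mj}w_j,\qquad\sum_jw_j\le\|d\|^2 .$$
We have $\|P_Zd\|^2=S(k)$ and $\|P_Cd\|^2=S(l)$. Since $S$ is nondecreasing, this settles the case $l\le k$.

In general, put $r_0=(k-j_0)/m$, $s_0=l/m$ and $\nu=\nu(r_0,s_0)$, so that $s_0\le r_0^\nu$. We have $\binom lj/\binom mj\le s_0^j$ for all $j$, and $\binom kj/\binom mj\ge r_0^j$ for $j\le j_0$. Hölder's inequality gives
$$S(l)\le\sum_{j\le j_0}r_0^{j\nu}w_j+s_0^{j_0}\|d\|^2\le S(k)^\nu\|d\|^{2-2\nu}+s_0^{j_0}\|d\|^2 . \tag{7}$$
Taking square roots proves the claim. Note that (7) does not require $k+l\le m$.

**Case (i).** Let $(T_t)$ have stationary independent increments with $T_t\sim\pi_t$, and put $W=Z+C+N$. The pairs $(Z,W)$ and $(C,W)$ have the laws of $(T_r,T_1)$ and $(T_s,T_1)$. The process $\mathbb E[\bar d(T_1)\mid T_t]$ is a martingale, so its norm is nondecreasing in $t$.

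View $\bar d(T_1)$ as a symmetric function of $m$ increments over intervals of equal length. With $k=\lfloor rm\rfloor$ and $l=\lceil sm\rceil$, we get $S(k)\le\|P_Zd\|^2$ and $\|P_Cd\|^2\le S(l)$. Apply (7) with $j_0=\lfloor\sqrt m\rfloor$ and let $m\to\infty$. The exponent tends to $\nu(r,s)$ and the last term vanishes.

**Case (ii).** Standardize $W$ on its support, and let $w_j$ be the squared norm of the degree-$j$ Hermite component of $\bar d$. These numbers are invariant under rotation. In coordinates where $\operatorname{Cov}(B_1Z)=\operatorname{diag}(r_i)$, Mehler's formula shows that $P_Z$ keeps the Hermite polynomials orthogonal. It multiplies the squared norm of the polynomial with multi-index $\alpha$ by $\prod_ir_i^{\alpha_i}$. Thus $\|P_Zd\|^2\ge\sum_jr^jw_j$. Likewise $\|P_Cd\|^2\le\sum_js^jw_j$, and Hölder's inequality applies as in (7).

**Case (iv).** By continuity, we may take $d$ bounded. The density of $Z+V$ relative to that of $Z$ is $\mathbb E\exp(w\cdot V-|V|^2/2)$, which is at least $e^{-1/2}$ by Jensen's inequality. The Hermite expansion of $\bar d(Z)$ therefore gives symmetric tensors $F_j$ with
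$$\Phi(v):=\mathbb E\,\bar d(Z+v)=\sum_j\frac{\langle F_j,v^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j|F_j|^2=\mathbb E\,\bar d(Z)^2\le e^{1/2}\|d\|^2 .$$
Here $|\cdot|$ is the Euclidean norm. Let $G_j$ be the corresponding tensors of $P_Zd$, whose transform is $v\mapsto\mathbb E\Phi(v+V)$. Comparing terms of degree $j$ yields
$$|G_j-F_j|\le\sum_{k\ge1}\frac{\tau^k}{k!}\sqrt{\frac{(j+k)!}{j!}}\,|F_{j+k}|\le\sum_{k\ge1}\frac{(\tau\sqrt{j+k})^k}{k!}|F_{j+k}| .$$
Multiply by $2^{-j}$ and sum. The quantity $\Theta=\sum_j2^{-j}|F_j|$ then satisfies
$$\Theta\le2\|P_Zd\|+\sum_m2^{-m}\big(e^{2\tau\sqrt m}-1\big)|F_m| .$$
For $m\le1/(25\tau^2)$, the bracket is at most $1/2$. For larger $m$, use $2^{-m}e^{2\sqrt m}\le e^{2-0.19m}$. This gives
$$\Theta\le4\|P_Zd\|+O\big(e^{-1/(140\tau^2)}\big)\|d\|,$$
with an absolute constant. Finally, $|P_Cd|=|\Phi(V)|\le4\Theta$, because $2^j/\sqrt{j!}\le4$. ∎

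### A.4 Proof of Theorem 3

**Upper bound.** By (3), $B_\gamma\le2\kappa^2\gamma^{-\nu}$. Put $\gamma_0=\max\{1,(\kappa^2n^p)^{1/(p+\nu)}\}$, which is at most $n^{p/(p+\nu)}$. If $\Delta^2\le1/n$, then $v_\gamma\le2(\gamma/n)^p$ for $\gamma\le n$. For large $n$, the largest power of two not exceeding $\gamma_0$ lies in $\mathcal G$, and Theorem 1 gives $O(R_n)$.

For general $\Delta$, use $\min\{\gamma_0,\Delta^{-2/(1+\nu)}\}$ in place of $\gamma_0$. If the resulting $v_\gamma$ exceeds $1$, the claim holds because the error is at most $2Q$.

**Lower bound.** We first construct a binary treatment whose confounding almost exactly imitates a causal effect.

**Lemma A3.** For each $\gamma\ge1$, there is a Gaussian design as in Theorem 2(i) in which $X$ is a fair sign. It admits a centred function $T=T(C)\in[-1,1]$ such that
$$\chi:=\mathbb E[XT]\ge\frac{\sqrt{s\gamma^{-\nu}}}6,\qquad\mathbb E\big(\mathbb E[T\mid X,Z]-\chi X\big)^2\le\frac{11\chi^2}\gamma .$$

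*Proof.* If $s\le r$, take $j=1$ and $\alpha=\gamma^{-1/2}$. Otherwise take $\alpha=1$, and let $j\ge1$ be the smallest integer with $r^j\le1/\gamma$. In both cases,
$$a:=\alpha^2r^j\le1/\gamma,\qquad a':=\alpha^2s^j\ge s\gamma^{-\nu}.$$
Let $Z,C,N$ be independent $m\times j$ arrays of i.i.d. centred normal variables with variances $r$, $s$ and $1-r-s$. Put $W=Z+C+N$ and
$$H=\frac\alpha{\sqrt m}\sum_{u\le m}\prod_{i\le j}W_{ui},\qquad G=\frac1{\sqrt{ms^j}}\sum_{u\le m}\prod_{i\le j}C_{ui}.$$
Draw $X\in\{\pm1\}$ with mean $\frac12\sin H$, and let $T=\sin G$. Both $H$ and $G$ are symmetric, so $X$ and $T$ are centred.

Write $e(Z)=\mathbb E[X\mid Z]$ and $\ell(Z)=\mathbb E[XT\mid Z]$. Since $\mathbb E[T\mid Z]=0$, Bayes' rule gives $\mathbb E[T\mid X,Z]=X\ell(Z)/(1+Xe(Z))$. As $|e(Z)|\le1/2$ and $\mathbb E\ell(Z)=\chi$,
$$\mathbb E\big(\mathbb E[T\mid X,Z]-\chi X\big)^2\le8\big(\operatorname{Var}\ell(Z)+\chi^2\,\mathbb Ee(Z)^2\big). \tag{8}$$

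Now let $m\to\infty$. The variable $\zeta=\mathbb E[H\mid Z]$ converges in law to $N(0,a)$. Given $Z$, the pair $(H-\zeta,G)$ is a sum of $m$ independent centred vectors. By the law of large numbers, its conditional variances tend to $\alpha^2-a$ and $1$, and its conditional covariance tends to $\sqrt{a'}$. The sum of the conditional third absolute moments is $O_p(m^{-1/2})$. Lyapunov's theorem therefore gives
$$e(Z)=\tfrac12\exp\big(-\tfrac{\alpha^2-a}2\big)\sin\zeta+o_p(1),$$
$$\ell(Z)=\tfrac12\exp\big(-\tfrac{\alpha^2-a+1}2\big)\sinh(\sqrt{a'})\cos\zeta+o_p(1).$$
These variables are bounded, so their moments converge. In particular,
$$\chi\to\chi_\infty=\tfrac12\exp\big(-\tfrac{\alpha^2+1}2\big)\sinh\sqrt{a'}>\sqrt{a'}/6 .$$
Moreover, $\operatorname{Var}\ell(Z)\to\chi_\infty^2(\cosh a-1)\le\chi_\infty^2a$ and $\limsup\mathbb Ee(Z)^2\le a/4$. The limit of the right side of (8) is thus at most $10\chi_\infty^2a$. Any sufficiently large $m$ proves the lemma. ∎

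*The models.* Work on $\{\pm1\}^{\mathbb N}$ with the kernel $\sum_i\lambda_ix_ix_i'$, where $\lambda_i=i^{-b}/\sum_kk^{-b}$. Suppose first that $\kappa^2\ge n^{-p}$. Take $\gamma=\gamma_0\in[1,n]$, so that $\kappa^2\gamma^{-\nu}=(\gamma/n)^p\ge R_n/2$. For a small $c_0=c_0(b,c,s)$, set
$$J=\lceil(n/\gamma)^{1-p}\rceil,\qquad\rho^2=c_0(\gamma/n)^p .$$
Let $(X_i,Z_i,C_i,T_i)$, $i\le J$, be independent copies of the design in Lemma A3. Let the other coordinates of $X$ be independent fair signs. The combined design is of the type in Theorem 2(i), and $\Sigma$ has eigenvalues $\lambda_i$. For $\theta\in\{\pm1\}^J$, define
$$f_\theta=\frac\rho{\sqrt J}\sum_{i\le J}\theta_iX_i,\qquad h_\theta=-\frac\rho{\chi\sqrt J}\sum_{i\le J}\theta_iT_i,\qquad u_\theta=\mathbb E[f_\theta+h_\theta\mid X,Z].$$
For small $c_0$ we have $\rho^2\lambda_J^{-c}\le1$, which gives Condition 2(ii). We also have $\|h_\theta\|\le\rho/\chi\le\kappa$ and $\mathbb Eh_\theta^4\le3$.

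*The outcome noise.* Put $\Omega=f_\theta+h_\theta-u_\theta$. Given $(X,Z)$, the $T_i$ are independent and lie in $[-1,1]$. Hoeffding's lemma gives $\mathbb E[\exp(\pm\Omega)\mid X,Z]\le\exp(1/2)$. Let $\Lambda$ have the Laplace density $\frac14\exp(-|y|/2)$. Using $x_+\le\exp(x-1)$, we find for $y\ge0$ that
$$\mathbb E[(\pm\Omega-y)_+\mid X,Z]\le\exp(-y-1/2)\le\exp(-y/2)=\mathbb E(\Lambda-y)_+ .$$
Both laws are centred, so $\Omega$ is conditionally below $\Lambda$ in the convex order.

By the conditional Strassen theorem [Leskelä and Vihola, 2017], conditional convex order implies a measurable martingale coupling. We may therefore draw $\Lambda$ from a kernel given $(X,Z,\Omega)$ so that it is Laplace given $(X,Z)$ and $\mathbb E[\Lambda\mid X,Z,C]=\Omega$.

Set $Y=u_\theta+\Lambda$. Condition 1 holds with $\varepsilon=\Lambda-\Omega$, and $\mathbb E[\varepsilon^4\mid X,Z]\le16\,\mathbb E\Lambda^4<9^4$. Dividing the outcome equation by $9$ secures Condition 2(iii) and only changes $c_*$, so we ignore this factor.

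*Testing.* The law of $(X,Z)$ does not depend on $\theta$. Shifting the Laplace law by $u$ gives Kullback–Leibler divergence at most $u^2/8$. If $\theta$ and $\theta'$ differ in one coordinate, Lemma A3 bounds the divergence between the two samples by
$$\frac n8\|u_\theta-u_{\theta'}\|^2\le\frac{11n\rho^2}{2\gamma J}\le\frac{11c_0}2\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Given any $\hat f$, let $\hat\theta_i$ be the sign of its $L^2$ inner product with $X_i$. Under a uniform $\theta$, each $\hat\theta_i$ is wrong with probability at least $1/4$. Hence at least $J/8$ signs are wrong with probability at least $1/8$. On that event, $\|\hat f-f_\theta\|^2\ge\rho^2/8$.

If $\kappa^2<n^{-p}$, then $R_n\le2n^{-p}$. The same argument applies with $\gamma=1$, $h_\theta=0$ and $Y=f_\theta+\Lambda$ for independent $\Lambda$. ∎

### A.5 Proof of Proposition 3

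**(i)** For $\omega\ge1$ and a small constant $c_t>0$, define
$$f(F(w))=c_t\,\omega^{-t}\exp(-tw^2)\sin(\omega w).$$
Differentiation in $x=F(w)$ is the operator $\sqrt{2\pi}\exp(w^2/2)\,d/dw$. The derivatives of $f$ up to order $t$ are therefore bounded uniformly in $\omega$. For small $c_t$ we get $\|f\|_{\mathcal H}\le1$ and $|f|\le1/4$, while $\|f\|^2\gtrsim\omega^{-2t}$.

Given $Z$, the variable $F^{-1}(X)$ is normal with variance $1/2$. Multiplying its density by $\exp(-tw^2)$ gives a Gaussian measure of mass at most one and variance $1/(2+2t)$. Thus $|P_Zf|\le\exp(-\omega^2/(4+4t))$. Choose $\omega^2=(4+4t)\log n$, so that $|P_Zf|\le1/n$.

Consider the two models with $h=0$, $f_0=\pm f$ and $Y\in\{\pm1/2\}$. The divergence between their samples of $n$ pairs $(Z,Y)$ is $O(1/n)$. In one of them, any two-stage estimator therefore has error at least $\|f\|$ with probability at least $1/2-o(1)$.

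**(ii)** Estimate $\mu$ from $n$ pairs by averaging $\psi(x_i)$ within $k=\lceil\sqrt n\rceil$ equal bins of $z$, using zero in empty bins. The total variation distance between normal laws gives
$$\|\mu(F(w))-\mu(F(w'))\|_{\mathcal H}\le\min\{2,|w-w'|\}.$$
Since $F'\gtrsim\min\{F,1-F\}$, the $i$-th bin from the nearer endpoint has length $O(1/i)$ in the variable $w$ for $i\ge2$. The integrated squared bias is therefore $O(1/k)$. The variance, including empty bins, is $O(k/n)$.

By Markov's inequality, (1) holds with $\Delta^2=O(n^{-1/2})$ with probability at least $0.95$. Both rates now follow from Theorem 3(i) with $\nu=1$ and $p=2t/(2t+1)$. ∎
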